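\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{One-cut theorem and universal edge for non-hermitian random matrices with convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider complex $N\times N$ matrices with the weight $\exp(-N\Tr V(X,X^\dagger))$, where $V$ is any polynomial whose trace is uniformly convex. The couplings need not be small, and no rotational symmetry is assumed. We prove that for $N\to\infty$ the eigenvalues fill a single domain bounded by one real-analytic Jordan curve, with a density which is real-analytic and strictly positive up to the boundary. This curve is exactly where the holomorphic and non-holomorphic branches of the quaternionic Green's function meet. At each of its points the local eigenvalue process, after a deterministic centering, converges to the edge process of the complex Ginibre ensemble. Outside the curve the Green's function is univalent, and at any fixed distance from the domain the resolvent is bounded with high probability. The proof identifies the eigenvalue distribution with the equilibrium measure of an effective potential, which is convex and real-analytic in the whole plane. It also gives the exact exponential rate for the appearance of an outlier.
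\end{abstract}

\maketitle

\section{Introduction}

Hermitian matrix models with convex potentials have particularly simple spectra. If $V$ is a uniformly convex polynomial, the eigenvalues of a large matrix with the weight $e^{-N\Tr V(H)}$ fill one interval. Their density vanishes as a square root at both ends, and the extreme eigenvalues behave as in the gaussian case \cite{st,dg}. This one-cut property is what justifies solving the planar equations with a one-interval ansatz.

For non-hermitian matrices the planar equations are written for a quaternion-valued Green's function \cite{jnpz,fz,jn}. Burda and Swiech \cite{bs} formulated this calculus for the general invariant measure
\begin{equation}\label{model}
d\PP(X)\propto e^{-N\Tr V(X,X^\dagger)}\,DX ,
\end{equation}
where $V$ is a polynomial in two non-commuting letters. In practice one finds a holomorphic and a non-holomorphic solution, and takes the contour on which they meet as the edge of the eigenvalue domain. The calculus does not say in advance whether this contour has one loop or several, or whether it has singular points. The hermitian argument cannot be copied, for a reason stressed in \cite{bs}: the weight (\ref{model}) is not a function of the eigenvalues alone.

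The shape of the domain is understood when there is additional structure. If $V$ depends only on $XX^\dagger$, the domain is a disc or an annulus \cite{fz,gkz,gz}. For normal matrices the eigenvalues form an explicit Coulomb gas \cite{hm}, and Hedenmalm and Wennman \cite{hw} proved edge universality under the assumption that the boundary is an analytic Jordan curve. For a deterministic matrix plus Ginibre noise the density is explicit \cite{zh,byz}. The edge may then have singular points \cite{ej}, and Campbell, Cipolloni, Erd\H{o}s and Ji \cite{ccej} proved universality at its regular points. For polynomials in independent gaussian matrices, convergence of the eigenvalue distribution has been established recently \cite{han,ckmyz}.

For (\ref{model}) without rotational symmetry, the closest result we know is that of Guionnet and Shlyakhtenko \cite{gs}. Under an operator version of convexity they showed that the limiting $C^*$-algebra has no nontrivial projections, so that its elements have connected spectra. This does not exclude holes or singular edges. Nor does it locate the eigenvalues of a non-normal matrix, which may occupy only part of the limiting spectrum.

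Here we prove the non-hermitian one-cut theorem, including edge universality, for every polynomial $V$ with uniformly convex trace. We also show that the electrostatic potential inside the domain continues analytically to the whole plane, and that the continuation minus the true potential is the large deviation rate of an outlier. A rate of this form was conjectured by Bousseyroux and Potters \cite[Conjecture 3.2]{bp}. Connectedness of the support and existence of the continuation, which are hypotheses there, are conclusions for the present ensembles.

The idea is to split off one eigenvalue by a Schur step and to integrate out the row which couples it to the rest of the matrix. By Pr\'ekopa's theorem \cite{pr} the eigenvalue then feels a convex potential $Q$. The Green's function, composed with the inverse of $\partial Q$, turns out to retract the Riemann sphere onto the eigenvalue domain. This use of a gradient map follows the work of Lewy and Stampacchia \cite{ls} on the obstacle problem with a concave obstacle.

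We state the results in Section \ref{S2} and construct $Q$ in Section \ref{S3}. Section \ref{S4} determines the shape of the domain, Section \ref{S5} treats the resolvent, and Section \ref{S6} the edge. Examples follow in Section \ref{S7}. In Appendix \ref{AA} we show that the moments converge, and in Appendix \ref{AB} we run the heat flow backwards, as needed in Section \ref{S6}.

\section{Convex ensembles}\label{S2}

We write $\tr=N^{-1}\Tr$, $|B|^2=B^\dagger B$, $\partial=\partial/\partial z$, and $\|B\|$ for the operator norm. A real function $\mathcal U$ on a convex subset of $\C^d$ is called $\kappa$-convex if $\mathcal U(\xi)-\kappa\sum_i|\xi_i|^2$ is convex. For matrices the coordinates $\xi_i$ are the entries. Our only assumption on (\ref{model}) is:
\begin{itemize}
\item[(C)] There is $\kappa>0$ such that $\Tr V(X,X^\dagger)$ is real and $\kappa$-convex for every $N$.
\end{itemize}
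Under (C) the mixed moments of $X$ and $X^\dagger$ converge to those of a bounded operator $x$ in a von Neumann algebra with a faithful normal tracial state $\tau$ (Appendix \ref{AA}). At a quaternion $z+wj$ with $w\neq0$, the two Cayley-Dickson parts of the Green's function of \cite{bs} are therefore
\begin{equation}\label{green}
G(z,w)=\tau\big[(|z-x|^2+|w|^2)^{-1}(z-x)^\dagger\big],\qquad
\Gamma(z,w)=-w\,\tau\big[(|z-x|^2+|w|^2)^{-1}\big].
\end{equation}
Below, $C$ and $c$ are positive constants independent of $N$, and probability estimates are meant for large $N$.

\begin{theorem}\label{T1}
Assume (C). The empirical eigenvalue distribution of $X$ converges almost surely to a deterministic probability measure $\mu$. Let $K$ be its support, $u(z)=\int\log|z-\lambda|^2d\mu(\lambda)$ and $G=\partial u$.
\begin{itemize}
\item[(a)] $K$ is the closure of a bounded domain whose boundary is one regular real-analytic Jordan curve.
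\item[(b)] The restriction of $u$ to $K$ extends to a real-analytic $\kappa$-convex function $Q$ on $\C$. The measure $\mu$ has the density $\rho=\partial\bar\partial Q/\pi\geq\kappa/\pi$ on $K$.
\item[(c)] $G$ is univalent on $\Omega=(\C\cup\{\infty\})\setminus K$.
\item[(d)] The function $I=Q-u$ is positive outside $K$, and for every nonempty open set $O$
\[
\lim_{N\to\infty}\frac1N\log\PP(X\text{ has an eigenvalue in }O)=-\inf_O I .
\]
\item[(e)] The spectrum of $x$ is $K$. For every closed set $F$ disjoint from $K$ there are $C,c$ such that $\sup_{z\in F}\|(z-X)^{-1}\|\leq C$ with probability at least $1-e^{-cN}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Assume (C).
\begin{itemize}
\item[(a)] For every $z$, $G(z,w)\to G(z)$ as $w\to0$. The limit of $|\Gamma(z,w)|^2$ also exists. It is positive in the interior of $K$ and zero elsewhere. Its restriction to $K$ extends real-analytically across $\partial K$, with nonzero gradient on $\partial K$.
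\item[(b)] Let $z_0\in\partial K$ and let $n\in\C$ be the outer unit normal there. There are deterministic points $z_N\to z_0$ such that the rescaled eigenvalues
\[
\bar n\sqrt{\pi N\rho(z_0)}\,(\lambda_i-z_N),\qquad i=1,\dots,N,
\]
converge in distribution to the determinantal point process with the Ginibre edge kernel
\begin{equation}\label{kernel}
\frac1{2\pi}\,e^{\zeta\bar\xi-(|\zeta|^2+|\xi|^2)/2}\operatorname{erfc}\Big(\frac{\zeta+\bar\xi}{\sqrt2}\Big).
\end{equation}
\end{itemize}
\end{theorem}

We recall the probabilistic consequences of convexity. Let $\xi$ have a density proportional to $e^{-N\mathcal U}$ on a closed convex subset of $\C^d$, where $\mathcal U$ is $\kappa$-convex with minimum at $\xi_*$. For a real $1$-Lipschitz function $\phi$,
\begin{equation}\label{conc}
\PP(|\phi-\E\phi|>s)\leq2e^{-\kappa Ns^2},\qquad
\operatorname{Var}\phi\leq\frac1{2\kappa N},\qquad
\E|\xi-\xi_*|^2\leq\frac d{\kappa N}.
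\end{equation}
The first two bounds are standard \cite{bl,le}. The third follows by integration by parts against the field $\xi-\xi_*$.

For a matrix density invariant under unitary conjugation, the mean and the minimum point are multiples of the identity. If the latter has norm at most one, the third bound gives $\|\E X\|\leq1+\kappa^{-1/2}$. Applying the first to $\operatorname{Re}e^\dagger Xe'$, with $e,e'$ in a $1/4$-net of the unit sphere, we get
\begin{equation}\label{norm}
\PP(\|X\|>s)\leq e^{-cNs^2}\qquad(s\geq R_0),
\end{equation}
where $c$ and $R_0$ depend only on $\kappa$. We take $R_0\geq2/\sqrt\kappa$.

We shall need a class somewhat wider than (\ref{model}). A trace polynomial is a finite sum $W=\sum_Pc_PP$. Each $P$ is a product of factors $\tr p$, with $p$ a word in $X,X^\dagger$, and $d(P)$ denotes the total number of letters. We take $W$ self-adjoint, that is, unchanged when the coefficients are conjugated and the words are replaced by their adjoints. A \emph{cut-off ensemble} has a density proportional to
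\[
\mathbf 1_{\{\|X\|\leq R\}}\,e^{-N^2W(X)},\qquad R=2r,\quad r\geq R_0+3,
\]
where $r$ is fixed, $W$ may depend on $N$, and:
\begin{itemize}
\item[(i)] $NW$ is $\kappa$-convex on the ball $\|X\|\leq R$, and its minimum point has norm at most one;
\item[(ii)] $\sum_P|c_P|(2R)^{d(P)}\leq C$;
\item[(iii)] all coefficients $c_P$ and all moments $\E\tr p(X)$ converge.
\end{itemize}
Here $N$ may run through a subsequence. We again write $x$ for the limiting operator. Since $\tr p$ is $CN^{-1/2}$-Lipschitz on the ball, it deviates from its limit by a fixed amount with probability at most $e^{-cN^2}$. By (ii), on the ball,
\begin{equation}\label{lip}
N^2|W(X)-W(X')|\leq CN\Tr|X-X'| .
\end{equation}

In (\ref{model}) we may take $V$ self-adjoint and, after shifting $X$ by a scalar, with the minimum of $\Tr V$ at zero. Conditioning on $\|X\|\leq R$ then gives a cut-off ensemble with $W=\tr V$ for arbitrarily large $r$. By (\ref{norm}) this changes probabilities by at most $e^{-cNR^2}$. Lemmas \ref{L1}--\ref{L5} concern a general cut-off ensemble.

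\section{Effective potential for one eigenvalue}\label{S3}

An eigenvalue of a hermitian matrix feels the repulsion of the other eigenvalues and the potential $V$. In the non-hermitian case the repulsion is the same, but $V$ is replaced by the free energy of a vector model.

Choose an eigenvalue $\lambda$ uniformly at random, and a uniformly random orthonormal basis whose first element is a corresponding eigenvector. In this basis $X=X(\lambda,v,Y)$, where
\[
X(z,v,Y)=\begin{pmatrix}z&v^\dagger\\0&Y\end{pmatrix},\qquad v\in\C^{N-1}.
\]
The Jacobian is proportional to $|\det(\lambda-Y)|^2$; see for instance \cite[Lemma 4.1]{mo}. Given $Y$, the density of $\lambda$ is thus proportional to $e^{N(u_Y-Q_Y)}$, where
\begin{equation}\label{QY}
u_Y(z)=\frac1N\log|\det(z-Y)|^2,\qquad
Q_Y(z)=-\frac1N\log\int e^{-N\Phi_Y(z,v)}dv .
\end{equation}
Here $\Phi_Y(z,v)=NW(X(z,v,Y))-NW(X(0,0,Y))$, and the integral runs over $\|X(z,v,Y)\|\leq R$. Put $D=\{|z|<r\}$.

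\begin{lemma}\label{L1}
There is a $\kappa$-convex function $Q$ on $D$, with Lipschitz gradient, which has the following property. If $Y$ are deterministic matrices with $\|Y\|\leq r$ whose mixed moments tend to those of $x$, then $Q_Y-Q_Y(0)\to Q-Q(0)$ uniformly on $D$. For $W=\tr V$, $Q$ is the restriction of a real-analytic function on $\C$ which does not depend on $r$.
\end{lemma}

\begin{proof}
For $z\in D$ the domain of integration in (\ref{QY}) contains the ball $|v|\leq r$. The law of $v$ satisfies (\ref{conc}) and is invariant under $v\mapsto e^{i\phi}v$. Hence
\begin{equation}\label{cov}
\E v=0,\qquad \E\,vv^\dagger\leq\frac1{\kappa N},\qquad \PP(|v|>r-1)\leq e^{-cN}.
\end{equation}
We may therefore restrict the integral to $|v|\leq r$. This changes $Q_Y$ by $o(1)$, and (\ref{cov}) still holds. Now $Q_Y$ is $\kappa$-convex, because marginals of log-concave functions are log-concave \cite{pr}. Differentiation gives
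\[
\nabla Q_Y=\E\nabla_z\Phi_Y,\qquad \nabla^2Q_Y\leq\E\nabla_z^2\Phi_Y .
\]

Multiply out the blocks in a word of length $k$. Its trace equals the trace of the same word in $Y$, plus fewer than $2^k$ monomials in $z$, $\bar z$ and the quadratic forms $m_p=v^\dagger p(Y)v$. Each monomial has modulus at most $r^k$. Thus $\Phi_Y$ is a series in $z,\bar z,m_p$, and by (ii) the terms coming from $d(P)=d$ have total modulus at most $C2^{-d}$. In particular $\nabla Q_Y$ and $\nabla^2Q_Y$ are uniformly bounded. It remains to show that $\nabla Q_Y(z)$ has a limit which does not depend on the sequence $Y$.

By (iii) the series converges term by term to a series $\Phi$, and the geometric bound allows us to pass to the limit in derivatives as well. Let $x$ act by left multiplication on the space $L^2(\tau)$ which it generates. For $v$ in this space with $\|v\|_2<r$, define $\Phi(z,v)$ by substituting $m_p=\langle v,p(x)v\rangle$. The gradient in $v$ is $2M(z,v)v$, where
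\[
M(z,v)=\sum_p\frac{\partial\Phi}{\partial m_p}\,p(x)
\]
is bounded and self-adjoint. If $q$ is a polynomial and $g$ is a complex gaussian vector of covariance $1/N$, then $\Phi_Y(z,q(Y)g)\to\Phi(z,q(x))$ in probability. Since polynomials are dense, $\Phi(z,v)-\kappa\|v\|_2^2$ is convex in $v$.

Fix $z$. By (\ref{conc}), along a subsequence all the random forms $m_p$ converge in probability to constants $\ell(p)$. By (\ref{cov}) the linear functional $\ell$ obeys $0\leq\ell(q^\dagger q)\leq\kappa^{-1}\tau(q^\dagger q)$. The Radon-Nikodym theorem gives $\ell(q)=\tau(qh^2)=\langle h,qh\rangle$ for an element $0\leq h\leq\kappa^{-1/2}$ of the von Neumann algebra of $x$. Integration by parts, with a smooth cut-off between $|v|=r-1$ and $|v|=r$, gives
\[
\E\Big[v^\dagger q(Y)\frac{\partial\Phi_Y}{\partial\bar v}\Big]=\frac1N\Tr q(Y)+o(1).
\]
In the limit $\tau(qMh^2)=\tau(q)$ for all $q$, that is,
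\begin{equation}\label{sc}
M(z,h)\,h^2=1,\qquad 0\leq h\leq\kappa^{-1/2}.
\end{equation}

This equation has only one solution. Indeed, any solution is invertible and has $Mh=h^{-1}$. For two solutions $h,h'$, convexity gives
\[
\kappa\|h-h'\|_2^2\leq\tau\big[(h^{-1}-h'^{-1})(h-h')\big]
=-\tau\big[h^{-1}(h-h')h'^{-1}(h-h')\big]\leq0 .
\]
So $\nabla Q_Y$ converges, and the limit is determined by
\begin{equation}\label{dQ}
\partial Q(z)=\partial_z\Phi(z,v)\big|_{v=h(z)} .
\end{equation}

Now let $W=\tr V$. Then $\Phi$ does not depend on $r$. It is a real polynomial in $\operatorname{Re}z$, $\operatorname{Im}z$ and finitely many real variables $m_j=\langle v,q_jv\rangle$, with $q_j$ self-adjoint polynomials in $x,x^\dagger$. Equation (\ref{sc}) becomes the finite analytic system
\begin{equation}\label{fin}
m_j=\tau\big[q_jM^{-1}\big],\qquad M=\sum_j\frac{\partial\Phi}{\partial m_j}(z,m)\,q_j\geq\kappa .
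\end{equation}
Its solution is bounded and unique, hence continuous in $z$. By the analytic implicit function theorem it suffices to show that the linearization in $m$ is injective.

Let $\dot m$ lie in its kernel, and let $\dot M$ be the corresponding variation of $M$, so that $\dot m_j=-\tau[q_jM^{-1}\dot MM^{-1}]$. Put $k=-\frac12M^{-1}\dot Mh$ and $S=\|h\dot Mh\|_2^2$. Along the line $v=h+\epsilon k$ the forms equal $m_j+\epsilon\dot m_j+\epsilon^2\tau(k^\dagger q_jk)$. Therefore
\[
0\leq\frac{d^2\Phi}{d\epsilon^2}\Big|_{\epsilon=0}
=\sum_{i,j}\frac{\partial^2\Phi}{\partial m_i\partial m_j}\dot m_i\dot m_j+2\tau(k^\dagger Mk)
=-S+\frac S2 .
\]
It follows that $\dot M=0$, and then $\dot m=0$.
\end{proof}

\section{Shape of the eigenvalue domain}\label{S4}

\subsection{Equilibrium measure}

We first show that the eigenvalues are in electrostatic equilibrium in the potential $Q$, as hermitian eigenvalues are in the potential $V$. We use the domination principle \cite[Theorem II.3.2]{st} in the following form. Let $\mu$ be a compactly supported probability measure of finite logarithmic energy, and $\nu$ a compactly supported positive measure of mass at most one. If
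\[
\int\log|z-\lambda|^2d\nu(\lambda)\leq\int\log|z-\lambda|^2d\mu(\lambda)+\mathrm{const}
\]
on the support of $\mu$, then the same inequality holds everywhere. Bounding outliers by such a maximum principle is a familiar device for Coulomb gases \cite{am}. Put $D'=\{|z|<r-1\}$.

\begin{lemma}\label{L2}
The empirical eigenvalue distribution converges almost surely to a deterministic measure $\mu$, with support $K\subset\{|z|\leq R_0\}$. Define $u$ and $G$ as in Theorem \ref{T1}. For a suitable additive constant in $Q$, the function $I=Q-u$ is nonnegative on $D'$ and vanishes on $K$. The function $G$ is Lipschitz on $\C$, and
\begin{equation}\label{EL}
G=\partial Q\ \text{ on }K,\qquad d\mu=\pi^{-1}\partial\bar\partial Q\,\mathbf 1_K\,d^2z .
\end{equation}
For open $O\subset D'$ and $\delta>0$, with $c$ independent of $r$,
\begin{equation}\label{upper}
\PP(X\text{ has an eigenvalue in }O)\leq e^{-N(\inf_OI-\delta)}+e^{-cNr^2}.
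\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta>0$. Call $Y$ good if $\|Y\|\leq r$ and $Q_Y-Q$ is within $\delta$ of a constant on $D$. The moments of $Y$ and $X$ differ by $O(1/N)$. So by Lemma \ref{L1}, concentration of moments and (\ref{norm}), $Y$ is good except with probability $2e^{-cNr^2}$.

The mean value inequality for $|\det(z-Y)|^2$ on discs of radius $1/N$ gives
\[
\sup_{D'}e^{N(u_Y-Q)}\leq CN^2\int_De^{N(u_Y-Q)}d^2z .
\]
For good $Y$ the conditional density of $\lambda$ at $z\in D$ is thus at most
\begin{equation}\label{dens}
CN^2\exp N\Big[2\delta+(u_Y-Q)(z)-\sup_{D'}(u_Y-Q)\Big].
\end{equation}
Passing from a random eigenvalue to all eigenvalues costs a factor $N$. By the Borel-Cantelli lemma, almost surely for large $N$ every eigenvalue satisfies $|\lambda_i|\leq R_0$ and
\[
(u_i-Q)(\lambda_i)\geq\sup_{D'}(u_i-Q)-3\delta,\qquad
u_i(z)=\frac1N\sum_{j\neq i}\log|z-\lambda_j|^2 .
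\]

Let $\mu$ be a limit point of the empirical distributions, and choose eigenvalues $\lambda_i$ tending to a point $z_0$ of its support. Upper semicontinuity of the logarithm gives $\limsup u_i(\lambda_i)\leq u(z_0)$. The averages of $u_i$ over a disc converge to the average of $u$, which is at least the value at the centre. Since $\delta$ is arbitrary, $u-Q$ attains its supremum over $D'$ at every point of the support. In particular $\mu$ has finite energy.

If $\mu'$ is another probability measure with this property, with potential $u'$, then $\int(u-u')\,d(\mu-\mu')\geq0$. Strict positivity of the logarithmic energy of a nonzero neutral charge \cite[Lemma I.1.8]{st} forces $\mu=\mu'$. This proves convergence and the assertion about $I$.

Since $\nabla Q$ is Lipschitz, for $|e|<1$ and $z\in K$ we have
\[
\tfrac12\big[u(z+e)+u(z-e)\big]\leq Q(z)+C|e|^2=u(z)+C|e|^2 .
\]
By domination the left side is at most $u(z)+C|e|^2$ for all $z$. So the Hessian of $u$ is bounded above. Its trace is nonnegative, hence it is bounded and $G$ is Lipschitz. The points of $K$ are minima of $I$, so $G=\partial Q$ there. The derivatives of these two Lipschitz functions agree almost everywhere on $K$, which gives (\ref{EL}).

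Domination also gives $u_Y\leq u+\max_K(u_Y-Q)$ on $\C$. Hence (\ref{dens}) is at most $CN^2e^{N(2\delta-I(z))}$, and (\ref{upper}) follows after renaming $\delta$.
\end{proof}

\subsection{Retraction onto the support}

On the real line, convexity of the effective potential excludes a gap directly. In the plane $u$ is not concave outside the support, and we use a degree argument instead.

\begin{lemma}\label{L3}
The sets $K$ and $\Omega$ are connected, $I>0$ on $D'\setminus K$, and $G$ is univalent on $\Omega$. Moreover,
\begin{equation}\label{thick}
\liminf_{\epsilon\to0}\epsilon^{-2}\mu\{\lambda:|\lambda-z|<\epsilon\}>0\qquad\text{for every }z\in K .
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives
\begin{equation}\label{mono}
\operatorname{Re}\big[(\partial Q(z)-\partial Q(z'))(z-z')\big]\geq\kappa|z-z'|^2 .
\end{equation}
Thus $\partial Q$ is injective on $D$ and has a Lipschitz inverse. It reverses orientation, because its complex conjugate is monotone and hence homotopic to the identity through injective maps.

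With $G(\infty)=0$, the function $G$ is a continuous map of the Riemann sphere to itself. It omits $\infty$, so its degree is zero. Let $\zeta\notin G(K)$. The solutions of $G=\zeta$ form a compact subset of $\Omega$, where $G$ is holomorphic. They cannot fill a component of $\Omega$, since its boundary lies in $K$. So they are finite in number, each with positive local degree. As the total degree is zero, there are none.

All values of $G$ therefore lie in $G(K)=\partial Q(K)$, and
\[
\sigma=(\partial Q)^{-1}\circ G
\]
is a continuous map of the sphere onto $K$ which fixes $K$ pointwise. In particular $K$ is connected.

A critical point of $I$ in $D'$ is a fixed point of $\sigma$, so it belongs to $K$. Zeros of $I$ are critical points, hence $I>0$ on $D'\setminus K$. A bounded component of $\C\setminus K$ would contain a maximum of $I$. Hence there is none, and $\Omega$ is connected.

The set $G(\Omega)$ is open, so its preimage $\sigma(\Omega)$ under $\partial Q$ is open and lies in the interior of $K$. Let $z$ be an interior point of $K$. The value $G(z)$ is taken at $z$ with local degree $-1$, at no other point of $K$, and at finitely many points of $\Omega$. The local degrees add up to zero, so it is taken exactly once in $\Omega$. This proves univalence. We have also shown that for $z\in\partial K$ the value $G(z)$ is taken nowhere else on the sphere.

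At interior points (\ref{thick}) follows from (\ref{EL}). Suppose that at some $z\in\partial K$ the ratio tends to zero along a sequence $\epsilon\to0$. The functions
\[
g_\epsilon(\zeta)=\epsilon^{-1}\big[G(z+\epsilon\zeta)-G(z)\big]
\]
are uniformly Lipschitz, and $\bar\partial g_\epsilon\to0$ in $L^1$ of the unit disc. A subsequence converges uniformly on that disc to a holomorphic function $g$ with $g(0)=0$. The connected set $K$ meets the circle of radius $\epsilon/2$ about $z$, and at the corresponding point $|g_\epsilon|\geq\kappa/2$ by (\ref{mono}). So $g$ is not constant, and it has positive winding number on a small circle about $0$.

Then $G-G(z)$ has positive winding number on some circle about $z$. This is impossible, because it has no zero on the part of the sphere outside that circle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)--(d)]
Take $W=\tr V$. Since $r$ is arbitrary, Lemmas \ref{L1}--\ref{L3} give the convergence, (b), (c), and the positivity of $I$ on $\C\setminus K$.

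For (a) we use a consequence of Sakai's regularity theorem \cite{sa}. Suppose that near $z_0\in\partial\Omega$ there is a function which is holomorphic in $\Omega$, continuous up to $\partial\Omega$, and equal to $\bar z$ on $\partial\Omega$. Then either the complement of $\Omega$ has area density zero at $z_0$, or near $z_0$ the boundary is a regular analytic arc with $\Omega$ on exactly one side.

Near $z_0\in\partial K$ write $\partial Q(z)=H(z,\bar z)$ with $H$ holomorphic in two variables. As $\partial\bar\partial Q\geq\kappa$, the equation $H(z,S)=G(z)$ has a unique solution $S(z)$ near $\bar z_0$. It is continuous, holomorphic in $\Omega$, and equal to $\bar z$ on $K$. Since $\mu$ has bounded density, (\ref{thick}) excludes the first alternative. Thus $K$ is bounded by finitely many disjoint analytic Jordan curves. There is only one, because $K$ and $\Omega$ are connected.

The upper bound in (d) follows from (\ref{upper}) and (\ref{norm}) by letting $r\to\infty$. For the lower bound take a disc $B\subset O\cap D'$, and let $I_B$ be the average of $I$ over $B$. With probability tending to one, $Y$ is good, $\lambda\in D$, $\sup_D(u_Y-Q)\leq\delta$, and the average of $u_Y-Q$ over $B$ exceeds $-I_B-\delta$. The third property follows from upper semicontinuity and $I\geq0$. Given such a $Y$ and $\lambda\in D$, Jensen's inequality shows that $\lambda\in B$ has probability at least $ce^{-N(I_B+4\delta)}$. Now let $\delta\to0$ and shrink $B$ to any point of $O$.
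\end{proof}

\section{Resolvent and spectrum}\label{S5}

For a hermitian matrix the norm of the resolvent is determined by the distance to the eigenvalues. This fails for non-normal matrices. We show instead that a small singular value of $X-z$ can be converted into an eigenvalue near $z$ at a small exponential cost.

\begin{lemma}\label{L4}
For every closed set $F$ disjoint from $K$ there are $\epsilon,c>0$ such that, with probability at least $1-e^{-cN}$, all singular values of $X-z$ exceed $\epsilon$ for all $z\in F$. In particular $x-z$ is invertible for $z\notin K$.
\end{lemma}

\begin{proof}
Singular values are $1$-Lipschitz in $z$. By (\ref{norm}) and compactness it is enough to treat one point $z\notin K$ with $|z|\leq R_0+1$. Put $B=X-z$ and let $s$ be its least singular value. By (\ref{upper}) and Lemma \ref{L3} there are $\delta,c_1>0$ such that $B$ has an eigenvalue of modulus less than $\delta$ with probability at most $e^{-c_1N}$.

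Consider the map which multiplies $s$ by $N^{-4}$ and keeps the singular vectors and the other singular values. It is injective off a null set. In singular value coordinates the flat measure has the factor
\[
\prod_{i<j}(s_i^2-s_j^2)^2\prod_is_i\,ds_i .
\]
Lowering the least singular value increases the first product, so the Jacobian of the map is at least $N^{-8}$. Together with (\ref{lip}) this gives, for $\epsilon\leq1$,
\begin{equation}\label{push}
\PP(s\leq\epsilon,\ \|X\|\leq R_0)\leq N^8e^{CN\epsilon}\,\PP(s\leq N^{-4},\ \|X\|\leq R_0+1).
\end{equation}

Let $e$ run over the $N^2$ unit vectors $e_j$, $(e_j+e_k)/\sqrt2$ and $(e_j+ie_k)/\sqrt2$, $j<k$. Put $U_e=1+(e^{i/N}-1)ee^\dagger$. Suppose that neither $B$ nor any $U_eB$ has an eigenvalue of modulus less than $\delta$. Then
\[
|e^{-i/N}-1|\,|e^\dagger B^{-1}e|=\big|\Tr(U_eB)^{-1}-\Tr B^{-1}\big|\leq2N/\delta .
\]
By polarization the entries of $B^{-1}$ are $O(N^2)$, so $s\geq cN^{-3}$.

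On the event on the right of (\ref{push}), one of these $N^2+1$ matrices must therefore have such an eigenvalue. Each map $B\mapsto U_eB$ preserves the flat measure, and by (\ref{lip}) it changes the density by a bounded factor. The event thus has probability at most $CN^2e^{-c_1N}$. It remains to choose $\epsilon$ in (\ref{push}) with $C\epsilon<c_1/2$.
\end{proof}

On $K$ the resolvent is not even square integrable, and this includes the boundary points.

\begin{lemma}\label{L5}
For every $z$ we have $\tau\log|x-z|^2=u(z)$. For every $z\in K$ we have $\tau|x-z|^{-2}=\infty$.
\end{lemma}

\begin{proof}
For $\eta>0$ put $B=X-z$, $\psi=\eta\tr(|B|^2+\eta^2)^{-1}$ and $\xi=B(|B|^2+\eta^2)^{-1}$. Then
\[
\sum_{i,j}\frac{\partial\xi_{ij}}{\partial X_{ij}}=N^2\psi^2,\qquad \Tr|\xi|\leq N(\psi/\eta)^{1/2}.
\]
Let $0\leq\chi\leq1$ be a Lipschitz function of $\|X\|$ which equals one below $R_0$ and zero above $R_0+1$. Integration by parts against $\chi^2\xi$, together with (\ref{lip}), gives
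\[
\E(\chi\psi)^2\leq C\eta^{-1/2}\,\E(\chi\psi)^{1/2}.
\]
By Jensen's inequality $\E\chi\psi\leq C\eta^{-1/3}$. Integrating in $\eta$ we obtain
\[
0\leq\E\,\chi\big[\tr\log(|B|^2+\eta^2)-\tr\log|B|^2\big]\leq C\eta^{2/3}.
\]
Average over $z$ in a disc, let $N\to\infty$, and shrink the disc. This gives $0\leq\tau\log(|x-z|^2+\eta^2)-u(z)\leq C\eta^{2/3}$, and the first assertion follows.

Weyl's inequality states that $\det(|B|^2+\eta^2)\geq\prod_i(|\lambda_i-z|^2+\eta^2)$. Passing to the limit and subtracting the identity just proved, we find
\[
\tau|x-z|^{-2}\geq\eta^{-2}\tau\log\big(1+\eta^2|x-z|^{-2}\big)
\geq\eta^{-2}\int\log\Big(1+\frac{\eta^2}{|\lambda-z|^2}\Big)d\mu(\lambda).
\]
As $\eta\to0$ the right side increases to $\int|\lambda-z|^{-2}d\mu(\lambda)$. For $z\in K$ this is infinite by (\ref{thick}).
\end{proof}

These two lemmas prove Theorem \ref{T1}(e).

\section{Quaternionic Green's function at the edge}\label{S6}

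To study the edge we split off a Ginibre matrix $Z$, whose entries are independent centred complex gaussians of variance $1/N$. The remainder is again a convex ensemble. The preceding sections will then place its spectrum strictly inside $K$.

\begin{lemma}\label{L6}
Assume (C). There are $t>0$, independent of $N$, and random matrices $A$, independent of $Z$, such that the total variation distance between the laws of $X$ and $A+\sqrt t\,Z$ tends to zero. The law of $A$ has the cut-off form and satisfies (i) and (ii), with $\kappa/2$ in place of $\kappa$.
\end{lemma}

The proof is given in Appendix \ref{AB}. Every subsequence contains a further one along which $A$ also satisfies (iii). We work along such a subsequence and denote the limiting operator by $a$. By asymptotic freeness \cite{vo,agz}, $x$ is distributed as the sum of $a$ and a free circular element of variance $t$. Put
\[
f(z)=\tau|a-z|^{-2},\qquad \Xi=\{z:f(z)>1/t\}.
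\]
The set $\Xi$ is open, since $f$ is lower semicontinuous. Lemmas \ref{L4} and \ref{L5}, applied to $A$, show that the spectrum of $a$ is its limiting eigenvalue support and that $f=\infty$ there. Hence
\begin{equation}\label{inside}
\operatorname{spec}a\subset\Xi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
The circular part has the R transform $\mathcal R(z+wj)=t\,wj$ \cite{bs}. The corresponding addition law is proved in \cite{zh,byz}. It says that the functions (\ref{green}) of $x$ at $(z,\eta)$, $\eta>0$, equal those of $a$ at $(z,\omega)$, where $\omega$ is the unique positive solution of
\[
\omega=\eta+t\omega\,\tau\big[(|a-z|^2+\omega^2)^{-1}\big].
\]
In particular $|\Gamma|=(\omega-\eta)/t$, and $|G(z,\eta)|\leq t^{-1/2}$ by the Cauchy-Schwarz inequality. As $\eta\to0$, $\omega^2$ decreases to a limit $s(z)$. This limit is zero outside $\Xi$, and in $\Xi$ it is the positive solution of
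\begin{equation}\label{seq}
\tau\big[(|a-z|^2+s)^{-1}\big]=1/t .
\end{equation}
Thus $|\Gamma|^2\to s/t^2$.

By the implicit function theorem $s$ is real-analytic in $\Xi$. By (\ref{inside}), $a-z$ is invertible near $\partial\Xi$. So $f=1/t$ on $\partial\Xi$, and the solution of (\ref{seq}) continues real-analytically across $\partial\Xi$, where it satisfies
\begin{equation}\label{ds}
s=0,\qquad \partial s=\partial f\big/\tau|a-z|^{-4}.
\end{equation}
Put $H=(|a-z|^2+s)^{-1}$ and $\widetilde H=(|(a-z)^\dagger|^2+s)^{-1}$. At every $z$, $G(z,\eta)$ converges boundedly to the continuous function $\tau[H(z-a)^\dagger]$. Since $G(z,\eta)=\partial\,\tau\log(|x-z|^2+\eta^2)$, Lemma \ref{L5} identifies the limit with $\partial u=G(z)$.

Outside $\overline\Xi$ this function is holomorphic. In $\Xi$, differentiation using (\ref{seq}) gives
\[
\bar\partial G=s\,\tau(H\widetilde H)+\frac{|\tau[H^2(a-z)^\dagger]|^2}{\tau(H^2)}>0 .
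\]
Hence $K=\overline\Xi$. Now let $z$ tend to a point $z_0\in\partial\Xi$ from within $\Xi$. The first term vanishes in the limit, and Theorem \ref{T1}(b) yields
\begin{equation}\label{sharp}
\frac{|\partial f(z_0)|^2}{\tau|a-z_0|^{-4}}=\pi\rho(z_0)\geq\kappa .
\end{equation}
So $f$ has no critical point on $\partial\Xi$. Consequently $\Xi$ is the whole interior of $K$, and by (\ref{ds}) the gradient of $s$ does not vanish on $\partial K$.
\end{proof}

For a matrix $A$ write $f_A(z)=\tr|A-z|^{-2}$. We use the gaussian case of the edge universality theorem of \cite{ccej}, which reads as follows. Let $A$ and $z_A$ be deterministic sequences such that $\|A\|$, $|z_A|$ and $\|(A-z_A)^{-1}\|$ are bounded, $f_A(z_A)=1/t$, and $|\partial f_A(z_A)|$ is bounded away from zero. Put
\[
\gamma_A=-\partial f_A(z_A)\big(\tr|A-z_A|^{-4}\big)^{-1/2},
\]
and let $\lambda_i$ be the eigenvalues of $A+\sqrt t\,Z$. Then all correlation functions of the points $\gamma_A\sqrt N(\lambda_i-z_A)$ converge vaguely to those given by the kernel (\ref{kernel}). This implies convergence in distribution.

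\begin{proof}[Proof of Theorem \ref{T2}(b)]
Let $\theta_A$ be a real number of least modulus such that $z_A=z_0+\theta_An$ solves $f_A=1/t$, with $\theta_A=0$ if there is none. Define $z_N=z_0+\theta_Nn$, where $\theta_N$ is a median of $\theta_A$. This definition involves no subsequence, so it suffices to prove the claim along the subsequences chosen above.

By (\ref{inside}) and Lemma \ref{L4}, with probability tending to one the singular values of $A-z$ exceed some $\epsilon>0$ throughout a fixed neighbourhood of $z_0$. On this event the inverses are uniformly approximated by polynomials. Hence $f_A\to f$ in $C^2$ and $\tr|A-z|^{-4}\to\tau|a-z|^{-4}$ uniformly near $z_0$, in probability. By (\ref{sharp}) the outer normal derivative of $f$ is strictly negative. It follows that $z_N\to z_0$ and, in probability,
\[
z_A\to z_0,\qquad \gamma_A\to\bar n\sqrt{\pi\rho(z_0)} .
\]

On the same event $f_A$ coincides near $z_0$ with $\tilde f_A(z)=\tr\max(|A-z|,\epsilon)^{-2}$. This function is $CN^{-1/2}$-Lipschitz in $A$, because the vector of singular values is $1$-Lipschitz in the entries. By (\ref{conc}) its variance is $O(N^{-2})$. The intermediate value theorem gives deterministic $\theta_N'\to0$ with $\E\tilde f_A(z_0+\theta_N'n)=1/t$. Therefore $\theta_A-\theta_N'$, and with it $z_A-z_N$, is $O(1/N)$ in probability.

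We now apply the quoted theorem conditionally on $A$. Replacing $z_A$ by $z_N$ and $\gamma_A$ by its limit does not affect the limiting process. Lemma \ref{L6} transfers the result to $X$.
\end{proof}

\section{Examples}\label{S7}

The elliptic potential $V_0=XX^\dagger-\frac\alpha2(X^2+X^{\dagger2})$, with $-1<\alpha<1$, satisfies (C) with $\kappa=1-|\alpha|$. Here $\Phi=V_0(z,\bar z)+\|v\|_2^2$. So $Q=V_0$ up to a constant, and one recovers the uniform density on an ellipse.

Condition (C) is preserved when one adds any number of the following terms, with couplings of arbitrary size:
\begin{itemize}
\item $\phi(\beta X+\bar\beta X^\dagger)$, where $\phi$ is a convex real polynomial;
\item $g(LL^\dagger)^k$, where $g\geq0$ and $L=\beta_0+\beta_1X+\beta_2X^\dagger$;
\item the self-dual quartic terms $g_5X^2X^{\dagger2}+g_6(XX^\dagger)^2$ of \cite{bs}, with $0\leq g_5\leq g_6$.
\end{itemize}
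The first two are standard convex trace functions. For the third, replace $X$ by $X+\epsilon E$ and let $b$ be the product of the Hilbert-Schmidt norms of $X^\dagger E$ and $EX^\dagger$. The coefficient of $\epsilon^2$ is at least $2b$ in $\Tr(XX^\dagger)^2$, and at least $-2b$ in $\Tr X^2X^{\dagger2}$.

Take for instance $V=V_0+g(XX^\dagger)^2$ with $g>0$. Then
\[
\Phi=V_0(z,\bar z)+\|v\|_2^2+g\big(|z|^2+\|v\|_2^2\big)^2+2g\|xv\|_2^2 .
\]
Equations (\ref{sc}) and (\ref{dQ}) reduce to
\[
\partial Q=\theta\bar z-\alpha z,\qquad
\theta=1+2g|z|^2+2g\,\tau\big[(\theta+2g|x|^2)^{-1}\big],\qquad\theta>0 .
\]
The unique solution $\theta$ depends only on $|z|$. The density on $K$ is therefore a function of $|z|$ alone, although for $\alpha\neq0$ the domain is not rotationally symmetric.

The convexity assumption cannot simply be dropped. For $V=m^2XX^\dagger+g(XX^\dagger)^2$ with sufficiently negative $m^2$ the domain is an annulus \cite{fz,gkz}.

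\section{Conclusions}

For polynomial potentials with uniformly convex trace, the matching procedure of the quaternionic calculus always produces one analytic loop. The loop bounds both the eigenvalue domain and the limiting spectrum. The density jumps across it by at least $\kappa/\pi$, the second part of the Green's function vanishes on it as a square root, and the local statistics there are those of the Ginibre edge. Since $G$ is univalent outside the loop, the ordinary R transform $G^{-1}(\zeta)-1/\zeta$ is single-valued on all of $G(\Omega)$.

Our argument gives no rate of convergence for the moments. For this reason we have not shown that $z_N$ can be replaced by $z_0$ in Theorem \ref{T2}(b). It would also be interesting to know whether the eigenvalues remain in equilibrium in an analytic effective potential beyond the convex case, where (\ref{fin}) need not have a unique solution.

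\appendix

\section{}\label{AA}

We show that the mixed moments converge under (C). The argument is a discrete version of the diffusion method of \cite{gs,je}.

Let $B_s$ be the matrix Brownian motion for which $B_s$ is distributed as $\sqrt s\,Z$. The measure (\ref{model}) is stationary for
\[
dX_s=dB_s-b(X_s)\,ds,\qquad b=\tfrac14\nabla\Tr V,
\]
where $b$ is a polynomial in $X,X^\dagger$. Take the stationary solution. Let $\Pi$ truncate singular values at $R_0$. This is the Euclidean projection onto a convex set, so it is $1$-Lipschitz. Define
\[
X^{(0)}=0,\qquad X^{(k+1)}=\Pi\big(X^{(k)}-\epsilon b(X^{(k)})+B_{(k+1)\epsilon}-B_{k\epsilon}\big).
\]

On the ball $\|X\|\leq R_0$ the map $b$ is Lipschitz uniformly in $N$, and by (C) it is monotone with constant $\kappa/2$. For small $\epsilon$ the map $X\mapsto X-\epsilon b(X)$ therefore contracts Euclidean distances by the factor $1-\kappa\epsilon/4$. By (\ref{norm}) all moments of $\|X_s\|$ are bounded. Freezing the drift during one step thus produces an error $O(\epsilon^{3/2})$ in the norm $(\E\tr|\cdot|^2)^{1/2}$. In that norm the distance $d_k$ between $X^{(k)}$ and $\Pi X_{k\epsilon}$ obeys
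\[
d_{k+1}\leq(1-\kappa\epsilon/4)\,d_k+C\epsilon^{3/2}+o(1)\qquad(N\to\infty).
\]
Hence $\limsup_Nd_k\leq C\sqrt\epsilon$ for a sufficiently large fixed $k$.

The matrix $X^{(k)}$ is built from $k$ independent Ginibre matrices by polynomials and continuous functional calculus, so its moments converge \cite{vo}. Since $\epsilon$ is arbitrary, the expected moments of $X$ form Cauchy sequences. Their limits define a tracial state, and the corresponding operator has $\|x\|\leq R_0$ by (\ref{norm}). Almost sure convergence follows from concentration.

\section{}\label{AB}

Here we prove Lemma \ref{L6}. Approximate reversal of the heat flow was introduced in random matrix theory in \cite{eprsy}. We apply it to the logarithm of the density. We use the action of the Laplacian on trace polynomials \cite{dhk,ce}, and a shrinking radius of convergence as in the Cauchy-Kovalevskaya theorem.

Take $R_0$ corresponding to $\kappa/2$, and $R=2R_0+6$. The generator of $B_s$ is $\mathcal L=N^{-1}\sum_{i,j}\partial_{ij}\bar\partial_{ij}$. For $F_s=e^{-N^2W_s}$ we have
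\begin{equation}\label{heat}
\frac{(\partial_s+\mathcal L)F_s}{F_s}=-N^2\big[\partial_sW_s-T(W_s)\big],\qquad
T(W)=-\mathcal LW+J(W,W),
\end{equation}
where $J(W,W')=N\sum_{i,j}\partial_{ij}W\,\bar\partial_{ij}W'$.

These operators act on trace polynomials by deleting one letter $X$ and one letter $X^\dagger$. The deletion either cuts a trace or joins two traces:
\[
\tr(XpX^\dagger p')\mapsto\tr p\,\tr p',\qquad
\tr(Xp)\tr(X^\dagger p')\mapsto\tr(pp').
\]
The expression $\mathcal LP$ is the sum of all cuts in $P$ plus $N^{-2}$ times the sum of all joins. The expression $J(P,P')$ is the sum of the joins in $PP'$ which take $X$ from $P$ and $X^\dagger$ from $P'$.

Let $\Lambda\geq1$. To a product $P$ of traces of lengths $k_j$ assign the weight
\[
\varpi(P)=\Lambda^{d(P)}\prod_j(1+k_j)^{-2}\geq(\Lambda/4)^{d(P)},
\]
and put $|W|_l=\sum_P|c_P|\,d(P)^l\varpi(P)$. Constant terms do not contribute, and they do not affect the other coefficients in the evolution below.

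We have $\sum_{j=0}^{k-2}(1+j)^{-2}(k-1-j)^{-2}\leq C(1+k)^{-2}$. So the cuts of $P$ have total weight at most $Cd(P)\varpi(P)$. Joining traces of lengths $k,k'$ multiplies the weight by at most $C\min(k,k')^2$. The joins within $P$ thus have total weight at most $Cd(P)^4\varpi(P)$. Those in $J(P,P')$ have total weight at most $Cdd'\min(d,d')^2\varpi(P)\varpi(P')$, where $d,d'$ are the two degrees. Finally,
\[
(d+d')^3dd'\min(d,d')^2\leq8\,(d^4d'^3+d^3d'^4).
\]
For $W$ of degree at most $\sqrt N$ these estimates give, with an absolute constant $C_0$,
\begin{equation}\label{tame}
|T(W)|_3\leq C_0\,(1+|W|_3)\,|W|_4 .
\end{equation}

Let $W_s$ solve the finite system of differential equations obtained from $\partial_sW_s=T(W_s)$, $W_0=\tr V$, by discarding terms of degree above $\sqrt N$. The solution is self-adjoint. Measure it with $\Lambda=32Re^{-\beta s}$, where $\beta=C_0(2+|W_0|_3)$ is computed at $\Lambda=32R$. By (\ref{tame}), almost everywhere in $s$,
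\[
\frac d{ds}|W_s|_3\leq\big[C_0(1+|W_s|_3)-\beta\big]|W_s|_4 .
\]
So the solution exists and $|W_s|_3$ does not increase for $s\leq\beta^{-1}\log2$. In this range $\Lambda\geq16R$.

At the fixed smaller value $\Lambda=8R$ the norm $|W_s|_4$ is then bounded, and so is $|T(W_s)|_3$. Consequently the sums $\sum_{d(P)>0}|c_P|(2R)^{d(P)}$ are at most $C$ for $W_s$ and $T(W_s)$, and at most $Cs$ for $W_s-W_0$. This has three consequences on the ball $\|X\|\leq R$.

First, the expression (\ref{heat}) is $O(N^22^{-\sqrt N})$. Second, the matrix $N(\bar\partial_{ij}W_s)$ has bounded operator norm. Third, $W_s-W_0$ differs from a constant by $O(s)$, and its second derivative in a direction $E$ is $O(s\tr EE^\dagger)$. For a small fixed $t$, the function $W_t$ without its constant term therefore satisfies (i) and (ii) with $\kappa/2$. Let $A$ have the corresponding cut-off law.

Let $\mathbb W$ be the measure on Brownian paths $(X_s)_{0\leq s\leq t}$ with flat initial distribution. It is invariant under time reversal. Let $\mathbb Q$ be the probability measure proportional to $\mathbf 1_{\{\|X_t\|\leq R\}}F_t(X_t)\,\mathbb W$. Under $\mathbb Q$ the matrix $X_0$ is distributed as $A+\sqrt t\,Z$.

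Let $\sigma$ be the smaller of $t$ and the exit time from the ball $\|X\|<R$. Let $\mathbb Q'$ be the probability measure proportional to
\[
\mathbf 1_{\{\|X_0\|\leq R_0+1\}}\,F_\sigma(X_\sigma)
\exp\Big(-\int_0^\sigma\frac{(\partial_s+\mathcal L)F_s}{F_s}(X_s)\,ds\Big)\,\mathbb W .
\]
By It\^o's formula this density is $\mathbf 1_{\{\|X_0\|\leq R_0+1\}}F_0(X_0)$ times a bounded martingale started at one. So under $\mathbb Q'$ the matrix $X_0$ has the law (\ref{model}), conditioned on $\|X_0\|\leq R_0+1$. By Girsanov's theorem the path is, until time $\sigma$, a Brownian motion with the bounded drift $-N(\bar\partial_{ij}W_s)$.

For small $t$ we have $\sup_{s\leq t}\|B_s\|\leq1$ with probability tending to one. In view of (\ref{norm}) and the bound on the drift, the event
\[
\Big\{\|X_0\|\leq R_0+1,\ \sup_{s\leq t}\|X_s\|<R\Big\}
\]
has probability tending to one under both $\mathbb Q$ and $\mathbb Q'$. On this event the two measures are proportional, up to a factor $\exp O(N^22^{-\sqrt N})$. Their total variation distance therefore tends to zero. Comparing the laws of $X_0$ proves the lemma.

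\end{document}
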